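# The Complexity of Public Goods Games Near Acyclic and Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best-shot public goods games on directed networks. Do Dinh and Hollender (2024) proved that, at price $p$, finding an $\varepsilon$-well-supported Nash equilibrium is PPAD-hard for every constant $\varepsilon<\min\{p,1-p\}$. Acyclic networks and bipartite networks, on the other hand, have pure equilibria that are easy to find. We determine how many edges separate these two situations. Suppose that deleting $f$ edges makes the network acyclic and that deleting $b$ edges makes it bipartite. For every fixed rational $p$ and every positive constant $\varepsilon$ in the range above, the problem is PPAD-hard on planar networks with $f=2$, on planar networks with $b=1$, and on general networks with $f=3$ and $b=1$. We give polynomial-time algorithms for all the remaining cases: $f\le1$; $f=2$ with $b$ bounded; and planar networks with both $f$ and $b$ bounded.

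## 1 Introduction

A town that cleans its stretch of a river also helps the towns downstream, which may then decide not to pay for cleaning themselves. Bramoullé and Kranton [BK07] modeled such local free-riding as a game on a graph. In the *best-shot* version, each player may produce an indivisible good at price $p\in(0,1)$. She receives a benefit of $1$ if she or one of her in-neighbors produces it.

In a pure Nash equilibrium, the producers form an independent set that supplies everybody else. Up to reversing the edges, such a set is a *kernel*, so the classical existence theorems for kernels apply (see [HSXZ25]). In particular, a pure equilibrium exists, and is easy to compute, if the network is acyclic [vNM44] or bipartite [Ric46].

On general directed networks the players may have to randomize. Papadimitriou and Peng [PP23] showed that finding an $\varepsilon$-well-supported Nash equilibrium ($\varepsilon$-WSNE) is PPAD-hard for some constant $\varepsilon>0$, and gave an approximation algorithm for bounded treewidth. Do Dinh and Hollender [DH24] reduced from the Pure-Circuit problem [DFHM22] and obtained hardness for every $\varepsilon<\min\{p,1-p\}$. Beyond that value the problem is trivial. Their result has since been transferred to games with sharing constraints [DGJNY25], and Kanellopoulos and Melissourgos [KM26] have improved on the trivial guarantee for networks of bounded in-degree.

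These hardness proofs place no bound on the distance of the network from the acyclic or the bipartite ones, and they do not produce planar networks. It is therefore conceivable that a river system with a few return channels, or a two-sided market with one exceptional link, still admits a non-trivial approximation. We ask how many exceptional edges it takes to rule this out.

**Our contribution.** For $f,b\in\{0,1,2,\dots,\infty\}$, let $\mathcal G(f,b)$ be the class of networks that can be made acyclic by deleting at most $f$ edges, and can be made bipartite by deleting at most $b$ (possibly different) edges.

**Theorem 1.1.** *Fix a rational price $p\in(0,1)$, a constant $0<\varepsilon<\min\{p,1-p\}$, and $f,b$. The complexity of finding an $\varepsilon$-WSNE on $\mathcal G(f,b)$ is as follows, where "easy" means solvable in polynomial time and "hard" means PPAD-hard.*

| | $b=0$ | $1\le b<\infty$ | $b=\infty$ |
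|---|---|---|---|
| $f\le1$ | easy | easy | easy |
| $f=2$ | easy | easy | hard, even if planar |
| $3\le f<\infty$ | easy | hard, but easy if planar | hard, even if planar |
| $f=\infty$ | easy | hard, even if planar | hard, even if planar |

The first column is classical, and the bottom right entry without planarity is the theorem of [DH24]. The table follows from Theorems 3.1 and 4.1. It shows that any two of the restrictions "planar", "almost acyclic" and "almost bipartite" leave every non-trivial approximation hard, while the three together allow arbitrarily good approximation.

Hardness with two feedback variables is known for circuits that perform exact arithmetic [Meh18, DFS20]. Monotonicity is also known to delay hardness by one dimension in consensus halving [DFH22]. Our reductions cannot rely on arithmetic: since $\varepsilon$ may be arbitrarily close to the trivial bound, a wire conveys only "0", "1" or "undecided". The usual planar crossover [Gol77] then fails, because one undecided input can corrupt both outputs. We construct a crossover that tolerates this. It uses a feature of the gadget of [DH24] that Pure-Circuit does not record: after adding one edge, the two outputs of that gadget are *ordered*.

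On the algorithmic side, the case $f=2$ is solved by contracting a loop of non-zero winding number one player at a time. The planar case is solved by dynamic programming. Although the treewidth may be large, only polynomially many patterns have to be considered on each cut.

## 2 Preliminaries

We first define the games, and then the circuits and the PPAD-complete problem used in the reductions.

### 2.1 Public Goods Games

A *network* is a loop-free directed graph $G=([n],E)$, and $N(i)=\{j:(j,i)\in E\}$. "Acyclic" refers to directed cycles, whereas "bipartite" and "planar" refer to the underlying undirected graph. The rational price $p\in(0,1)$ is fixed throughout.

In a profile $\mathbf s\in[0,1]^n$, player $i$ produces with probability $s_i$. Producing pays $1-p$. Not producing pays $1-P_i$ in expectation, where $P_i=\prod_{j\in N(i)}(1-s_j)$.

**Definition 1.** A profile $\mathbf s$ is an *$\varepsilon$-WSNE* if, for every player $i$,
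$$s_i>0\implies P_i\ge p-\varepsilon,\qquad s_i<1\implies P_i\le p+\varepsilon .$$

**Observation.** Let $\varepsilon<\min\{p,1-p\}$. In an $\varepsilon$-WSNE, a player plays $0$ if one of her in-neighbors plays $1$, and she plays $1$ if all of them play $0$.

### 2.2 Circuits

We use a variant of Pure-Circuit [DFHM22]. Wires take the values $0<\bot<1$. The values $0$ and $1$ are *pure*, and $\neg\bot=\bot$.

**Definition 2.** A *circuit* is a directed multigraph, possibly with cycles, whose vertices are gates and whose edges are wires. A *solution* assigns values to the wires subject to the following constraints.

- NOT, AND, OR: if $\neg u$, $\min(u,v)$ or $\max(u,v)$, respectively, is pure, then the output has this value.
- COPY has one input and two outputs. If the input is pure, then both outputs equal it.
- SPLIT has one input $u$ and two outputs $u^+,u^-$. If $u$ is pure, then both outputs equal it. In all cases, $u^+=1$ or $u^-=0$.
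- DROP has one input, no output and no constraint.

SPLIT is the PURIFY gate of [DFHM22] with ordered outputs. A tree of SPLIT gates has at most one leaf of value $\bot$, and it copies a pure input to all its leaves.

Splitting a wire $z$, and then splitting either of the two outputs, gives three wires $z_1,z_2,z_3$ such that
$$z_i=1\ \text{ or }\ z_j=0\qquad\text{whenever } i<j. \tag{1}$$
We call them the *levels* of $z$. By choosing which output to split, and by reflecting gates, the levels can be drawn in any of the six left-to-right orders without crossings.

An input $\bot$ never forces anything. Hence a wire may be replaced by any construction that transmits pure values. Reading the value of the wire at its start turns solutions of the new circuit into solutions of the old one.

We reduce from the following problem.

**Definition 3 (2D-Brouwer).** A Boolean circuit colors the points $(i,j)\in\{0,\dots,2^m-1\}^2$ with colors $0,1,2$. A boundary point has color $1$ if $i=0$, color $2$ if $i>0$ and $j=0$, and color $0$ otherwise. The task is to find a unit square whose corners show all three colors.

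**Theorem 2.1 ([CD09]).** *2D-Brouwer is PPAD-complete.*

## 3 Reduction from 2D-Brouwer

**Theorem 3.1.** *For every constant $0<\varepsilon<\min\{p,1-p\}$, finding an $\varepsilon$-WSNE is PPAD-hard on each of the following classes:*

1. *the planar networks in $\mathcal G(2,\infty)$;*
2. *the networks in $\mathcal G(3,1)$;*
3. *the planar networks in $\mathcal G(\infty,1)$.*

We first show that it suffices to construct circuits with the corresponding properties.

### 3.1 From Circuits to Games

**Lemma 3.2.** *Suppose that a circuit has $b$ NOT gates and becomes acyclic when $f$ wires are deleted. One can construct in polynomial time a network in $\mathcal G(f,b)$ whose $\varepsilon$-WSNE yield solutions of the circuit. If the circuit is planar, so is the network.*

*Proof.* **Construction.** Each gate becomes a gadget on fresh players, with one *terminal* player for each input and each output.

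- NOT: the edge $u\to w$.
- OR: the edges $u\to h$, $v\to h$, $h\to w$.
- AND: the paths $u\to h\to w$ and $v\to h'\to w$.
- COPY: the edges $u\to h$, $h\to w$, $h\to w'$.
- DROP: a single player.
- SPLIT: choose $l$ with $(p+\varepsilon)^l<p-\varepsilon$. Take a path $u=c_0\to c_1\to\dots\to c_{2l}=u^-$, edges from $c_0,c_2,\dots,c_{2l}$ to a player $d$, and the edge $d\to u^+$.

The last gadget is that of [DH24] with the additional edge $u^-\to d$. Each wire becomes a path of length two from an output terminal to an input terminal. The value of the wire is the strategy of the first player of this path if that strategy is pure, and $\bot$ otherwise.

**Correctness.** By the Observation, the paths transmit pure values, and all constraints triggered by pure inputs hold. It remains to show that $s_{u^-}>0$ implies $s_{u^+}=1$.

If $s_{u^-}=1$, then $s_d=0$. Suppose instead that $u^-$ mixes. Whenever $c_j$ mixes and $j\geq 1$, we have $1-s_{c_{j-1}}\in[p-\varepsilon,p+\varepsilon]\subset(0,1)$, so $c_{j-1}$ mixes too. Hence $P_d\le(p+\varepsilon)^l<p-\varepsilon$, and again $s_d=0$. In both cases $s_{u^+}=1$.

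**Structure.** The gadgets are acyclic, so deleting one edge from each of the $f$ wires makes the network acyclic. Without the NOT edges, the network is bipartite, with all terminals on one side. Finally, each gadget is outerplanar and has at most three terminals. Thus it, or its mirror image, can replace its gate in any plane drawing. ∎

### 3.2 Two Feedback Wires

We store a whole coordinate on one wire and unpack it in Gray code. The compatibility of Gray codes with one undecided bit is familiar from metastability-containing circuits [FFL18]. Evaluating several copies and voting follows [DFHM22].

**Lemma 3.3.** *Finding a solution is PPAD-hard for circuits that become acyclic when two wires are deleted.*

*Proof.* The reflected Gray code is given by $\Gamma_m(i)=0\,\Gamma_{m-1}(i)$ for $i<2^{m-1}$, and $\Gamma_m(i)=1\,\Gamma_{m-1}(2^m-1-i)$ otherwise. It encodes $0$ as $00\cdots0$ and $2^m-1$ as $10\cdots0$. By induction on the length of $w$, the words $w0w'$ and $w1w'$ encode consecutive numbers whenever $w'$ is empty or of the form $10\cdots0$.

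**Construction.** Given a 2D-Brouwer instance, we build an acyclic circuit with two inputs, one for each coordinate, and two outputs $o_1,o_2$.

1. For each input $z^{(0)}$ and for $k=1,\dots,m$, let $\alpha_k,g_k,\beta_k$ be the first, second and third level of $z^{(k-1)}$, and put $z^{(k)}=\alpha_k\wedge\neg\beta_k$. This gives a word $g=g_1\cdots g_m$ for each coordinate.
2. Expand each of these $2m$ wires into seven by a tree of SPLIT gates. This gives seven copies of the pair of words.
3. On each copy, run a Boolean circuit that decodes the two Gray words and outputs the indicators of colors $1$ and $2$ at the resulting point.
4. For $r=1,2$, let $o_r$ be the OR, over all triples of copies, of the AND of their indicators of color $r$.

Finally, wire $o_r$ to the $r$-th input.

**Correctness.** If $z^{(k-1)}$ is pure, then $g_k=z^{(k-1)}$ and $z^{(k)}=0$. So input $0$ produces the code of $0$, and input $1$ produces the code of $2^m-1$. If $g_k=\bot$, then (1) gives $\alpha_k=1$ and $\beta_k=0$. Hence $z^{(k)}=1$, and the rest of the word, if any, is $10\cdots0$. Each word therefore contains at most one $\bot$, and its two completions encode consecutive numbers.

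Call a copy *good* if its $2m$ wires are all pure. At least five copies are good, and their points lie in a common unit square. Let $n_r$ be the number of good copies whose point has color $r$. For $r\in\{1,2\}$, we have $o_r=1$ if $n_r\ge3$. We have $o_r=0$ if $n_r=0$, because every triple contains a good copy.

Suppose that $n_r\ge3$ for some $r\in\{1,2\}$. Then coordinate $r$ equals $2^m-1$ in all good copies, but color $r$ does not occur on that side of the grid. So $n_1,n_2\le2$, and therefore $n_0\ge1$.

If $n_1=0$, then all good copies have $i=0$ and hence color $1$, a contradiction. If $n_2=0$, then they all have $j=0$, which contradicts $n_0\ge1$. So the good copies show all three colors. ∎

### 3.3 A Crossover

We describe planar acyclic circuits by operations on a *row* of wires. An operation applies a gate to one wire or to two adjacent wires, and puts the outputs in their place. Stacking the rows gives a plane drawing in which all wires point upwards.

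**Lemma 3.4.** *There is a fixed sequence of row operations taking $(x,y)$ to $(y',x')$ such that, in every solution, $x'=x$ if $x$ is pure, and $y'=y$ if $y$ is pure.*

*Proof.* **Step 1: a partial exchange.** Split a row $(u,v)$ into $(u^-,u^+,v^-,v^+)$. Compute $c=u^+\wedge\neg v^-$, copy it, and form the row $(v',u')$, where
$$v'=u^-\wedge\neg c,\qquad u'=c\vee v^+ .$$
This has three properties.

- If $u=1$, then $u'=1$. Indeed, either $v^+=1$, or $v^-=0$ and so $c=1$.
- If $v=0$, then $v'=0$. Indeed, either $u^-=0$, or $u^+=1$ and so $c=1$.
- If $u=v$ is pure, then $c=0$, and hence $u'=v'=u$.

**Step 2: a comparator.** Turn $(x,y)$ into $(x,\,x\wedge y,\,y)$. Apply Step 1 to the first two wires to get $(v',u',y)$, and output $(v',\,u'\vee y)$. By the three properties, the left output equals $\min(x,y)$ whenever this is pure, and the right output equals $\max(x,y)$ whenever this is pure. The mirror image puts the maximum on the left.

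Consider any circuit made of comparators and NOT, COPY and DROP gates. Define the *ideal value* of each wire by evaluating these operations exactly on $\{0,\bot,1\}$, starting from the actual inputs. By induction, a wire whose ideal value is pure carries that value. So it suffices to reason about ideal values.

Comparators on adjacent wires can sort a block of wires. They can also *duplicate* a block, up to order. To do so, sort it into $w_1\le\dots\le w_k$ and copy each wire, obtaining $w_1,w_1,\dots,w_k,w_k$. Then rearrange this into $w_1,\dots,w_k,w_1,\dots,w_k$ by adjacent exchanges. The order of the two values in each exchange is known in advance, so one of the two comparators performs it.

**Step 3: the crossover.** Let $X$ and $Y$ be the blocks of the three levels of $x$ and of $y$. Duplicate both blocks, duplicate the block $S$ formed by the six middle wires, and negate the outer blocks:
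$$X\,|\,Y\ \longrightarrow\ X\,|\,X\,|\,Y\,|\,Y\ \longrightarrow\ X\,|\,S\,|\,S\,|\,Y\ \longrightarrow\ \neg X\,|\,S\,|\,S\,|\,\neg Y .$$
Sort the left nine wires and let $y'$ be their median. Sort the right nine and let $x'$ be their median. Drop all other wires.

The ideal values on the left are those of $\neg X$, $X$ and $Y$. Whatever $x$ is, $X$ has at least two pure entries. So $\neg X$ and $X$ together contain at least two zeros and two ones. If $y$ is pure, then $Y$ adds three copies of $y$. Five of the nine values then equal $y$, and so $y'=y$. The argument for $x'$ is symmetric. ∎

### 3.4 Sharing One Negation

The *carrier gadget* has inputs $x,z$ and outputs $\bar x,z'$, and it contains no NOT gate. With $z_1,z_2,z_3$ the levels of $z$, it computes
$$z'=(x\wedge z_1)\vee z_3,\qquad \bar x=z_2 .$$
A *ring* is a sequence of carrier gadgets in which the output $z'$ of each is the input $z$ of the next, and the last is connected to the first through one NOT gate.

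**Lemma 3.5.** *In every solution of a circuit containing a ring, each gadget of the ring satisfies $\bar x=\neg x$ whenever $x$ is pure.*

*Proof.* If $z$ is pure, then $z'=z$, regardless of $x$. So a pure value anywhere on the ring would travel around it and come back negated. Hence $z'=\bot$ in every gadget. If $x=1$, this requires $z_1\ne1$, and (1) gives $z_2=0$. If $x=0$, it requires $z_3\ne0$, and (1) gives $z_2=1$. ∎

*Proof of Theorem 3.1.* Let $C$ be the circuit of Lemma 3.3. In each case we modify $C$ and then apply Lemma 3.2.

**Part 1.** Write the acyclic part of $C$ as a sequence of row operations and polynomially many exchanges of adjacent wires. Replace each exchange by the crossover of Lemma 3.4, which creates no cycle. Route the two feedback wires around the left side of the drawing, one inside the other. The resulting circuit $C'$ is planar.

**Part 2.** Replace every NOT gate of $C$ by a carrier gadget. Join these gadgets into a ring, following a topological order of the acyclic part of $C$. The new circuit has one NOT gate. It becomes acyclic when we delete the two old feedback wires and the ring wire entering the first gadget.

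**Part 3.** The carrier gadget has two plane forms, along with their mirror images.

- With the levels in the order $z_1,z_3,z_2$, the terminals appear in the cyclic order $z,x,z',\bar x$. Here the ring *crosses* the wire from $x$ to $\bar x$.
- With the levels in the order $z_2,z_1,z_3$, the cyclic order is $z,\bar x,x,z'$. Here the ring *touches* the wire while running in the opposite direction.

Draw $C'$ with one gate per row, and let a ring run down its right side. At each NOT gate, the ring makes a thin horizontal detour to the left, reaches the gate, turns downwards and comes back. Replace the gate by a touching gadget. The detour meets each wire to the right of the gate exactly twice, and we put a crossing gadget at both points. Close the ring further to the right, through its NOT gate.

The result is a planar circuit with one NOT gate. By Lemma 3.5, each touching gadget acts as the NOT gate it replaces. Each pair of crossing gadgets negates twice, and so transmits pure values. ∎

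## 4 Algorithms

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and all finite $f,b$, an $\varepsilon$-WSNE can be computed*

1. *in time $n^{O(1)}$ on $\mathcal G(\infty,0)$;*
2. *in time $(n/\varepsilon)^{O(1)}$ on $\mathcal G(1,\infty)$;*
3. *in time $(n/\varepsilon)^{O(b+1)}$ on $\mathcal G(2,b)$;*
4. *in time $(n/\varepsilon)^{O((f+b+1)^2)}$ on the planar networks in $\mathcal G(f,b)$.*

Part 1 is classical. As long as some remaining player has no remaining in-neighbor, let her produce, and remove her together with her out-neighbors. Then let the remaining players on one side produce. This is a pure equilibrium. The same procedure solves acyclic networks.

In the other parts, the exceptional edges can be found by exhaustive search within the stated time.

### 4.1 Discretization

We use the logarithmic change of variables of [PP23]. Fix an integer $M=O(n/\varepsilon)$ with $M\ge20n(1+\ln(1/p))/\varepsilon$. For $x\in\{0,\dots,2M\}^n$, write $\sigma_i=\sum_{j\in N(i)}x_j$. Call $x$ *$\tau$-valid* if, for every player $i$,
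$$x_i>0\implies\sigma_i\le M+\tau,\qquad x_i<2M\implies\sigma_i\ge M-\tau. \tag{2}$$

**Lemma 4.2.** *An $\varepsilon$-WSNE can be computed in polynomial time from a $10n$-valid vector.*

*Proof.* Let $\tau=10n<M$. Put $s_i=1$ if $x_i=2M$, and $s_i=1-p^{x_i/M}$ otherwise. Then $P_i\le p^{\sigma_i/M}$, with equality if $\sigma_i<2M$. So $s_i>0$ implies $P_i\ge p^{1+\tau/M}$, and $s_i<1$ implies $P_i\le p^{1-\tau/M}$. Both bounds are within $(\tau/M)\ln(1/p)\le\varepsilon/2$ of $p$. Rounding the mixed strategies to precision $\varepsilon/(2n)$ changes each $P_i$ by at most $\varepsilon/2$. ∎

Suppose that deleting the edges $(u_r,v_r)$, for $r=1,\dots,k$, makes $G$ acyclic. We *cut* them by replacing each with an edge $(t_r,v_r)$ from a new *input node* $t_r$. Number the $N=n+k$ nodes in topological order, inputs first.

A *state* is a vector $x\in\{0,\dots,2M\}^N$. It is $\tau$-valid if all players satisfy (2) in the cut graph; the inputs are unconstrained. Its *residual* is
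$$F(x)=(x_{u_r}-x_{t_r})_{r\le k}.$$
A $\tau$-valid state gives a $(\tau+k\|F(x)\|_\infty)$-valid vector for $G$. We use three immediate facts.

- **(A)** Given the earlier coordinates, the set of values allowed for a node is $\{0\}$, $\{2M\}$, or everything.
- **(B)** A $\tau$-valid prefix containing the inputs can be *completed* to a $\tau$-valid state. Give each later player the value $2M$ if $\sigma_i<M$, and $0$ otherwise.
- **(C)** Changing one coordinate by one unit, to an allowed value, turns a $\tau$-valid state into a $(\tau+1)$-valid state. It changes each coordinate of $F$ by at most $1$.

### 4.2 One Feedback Edge

*Proof of Theorem 4.1, part 2.* For $j=0,\dots,N$, we maintain two $j$-valid states $x,x'$ that agree on the first $j$ coordinates and satisfy $F(x)\ge0\ge F(x')$. Initially, they are the completions of the inputs $0$ and $2M$. We stop as soon as we see a state with $F=0$.

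Suppose that $x$ and $x'$ differ in coordinate $j+1$. By (A), every value is allowed there. Complete the common prefix with each intermediate value, obtaining a sequence of states from $x$ to $x'$. Unless we stop, two consecutive states have $F\ge1$ and $F\le-1$, respectively. Change coordinate $j+1$ of the second to match the first. By (C), this pair satisfies the invariant for $j+1$.

At $j=N$ the two states coincide, so $F=0$. We thus obtain an $(n+1)$-valid vector, and Lemma 4.2 applies. ∎

### 4.3 Two Feedback Edges

A *walk* is a sequence of states in which each step changes at most one coordinate, by one unit. The next lemma is the only place in this subsection where $b$ is used. It is in the spirit of Markov's bound on the oscillation of circuits with few negations [Mar58].

**Lemma 4.3.** *Let $G\in\mathcal G(2,b)$ and $\tau\ge1$. Any two $\tau$-valid states $x,x'$ are joined by a walk of $\tau$-valid states of length at most $L=2MN(2MN^2+1)^{b+1}$, computable in time polynomial in $L$. If $x$ and $x'$ agree on their first $j$ coordinates, then these stay fixed and coordinate $j+1$ changes monotonically. The input coordinates always change monotonically.*

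*Proof.* A player *wants to go up* if her value is below $2M$ and $\sigma_i<M$. She *wants to go down* if her value is positive and $\sigma_i>M$. In either case she is *upset*. To *relax after $i$* means to repeatedly move the last upset player after node $i$ by one unit in her desired direction, until no such player is left.

Start from $x$. For $i=1,\dots,N$, and as long as coordinate $i$ differs from $x'_i$, relax after $i$ and then move coordinate $i$ one unit towards $x'_i$. The claims about fixed and monotone coordinates are clear.

**Validity.** When a node moves, no later player is upset. So all later players satisfy (2) with tolerance $1$ after the move. Earlier players are unaffected. The moving node goes from an allowed value towards another allowed value, so its value stays allowed by (A).

**Length.** There are at most $2MN$ relaxations, so it suffices to bound one of them. Divide the players into consecutive intervals, starting a new interval at the head of each of the $b$ exceptional edges. This gives at most $b+1$ intervals, each of which induces a bipartite graph.

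We claim that, while the nodes before an interval $I$ stay fixed, the players of $I$ make at most $2MN^2$ moves. Let $h$ be the last upset player of $I$, and consider the *phase* that lasts until no player of $I$ from $h$ onwards is upset. No node before $h$ moves during the phase. Say that $h$ wants to go up; the other case is symmetric.

During the phase, players of $I$ on the side of $h$ move only up, and those on the other side move only down. To see this, suppose that the first violation is a downward move of a player $g>h$ on the side of $h$. So far $\sigma_g$ has only decreased, so $\sigma_g>M$ has held throughout the phase. Since $g$ was not upset at the start, her value was $0$, and she has never wanted to go up. So she cannot move down. The argument for the other side is symmetric, and $h$ herself keeps her direction because $\sigma_h$ is constant.

A phase thus has at most $2MN$ moves in $I$. The player $h$ strictly decreases from one phase to the next, which proves the claim.

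If $T_q$ is the number of moves in the first $q$ intervals, the claim gives $T_q+1\le(T_{q-1}+1)(2MN^2+1)$. A relaxation therefore has fewer than $(2MN^2+1)^{b+1}$ moves. ∎

Winding numbers are a standard tool for finding fixed points in two dimensions [HPV89]. We use them to fix the players one at a time.

*Proof of Theorem 4.1, part 3.* By part 2 we may assume $k=2$. All states that we construct will be $(N+1)$-valid. We stop as soon as one of them has $\|F\|_\infty\le2$. It gives an $(n+7)$-valid vector, to which Lemma 4.2 applies.

Until then, $F$ maps every closed walk that we construct to a closed polygon whose points all have $\ell_\infty$-norm at least $2$. The *winding number* of the walk is the winding number of this polygon around the origin. For $j=0,\dots,N$, we construct a closed walk $W_j$ of $(j+1)$-valid states, with non-zero winding number, on which the first $j$ coordinates are constant. This is impossible for $j=N$, so the algorithm must stop.

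**The first walk.** Complete each integer point on the boundary of the input square $[0,2M]^2$, and join consecutive states by Lemma 4.3. On the resulting walk $W_0$, the input pair $t$ goes once around the boundary, while $(x_{u_1},x_{u_2})$ stays in the square. Moving the latter point linearly to $(M,M)$ deforms $F$ into $(M,M)-t$ without meeting the origin. So the winding number is $\pm1$.

**Fixing a coordinate.** Call coordinate $j+1$ the *height*. For each height $c$ occurring on $W_j$, choose a state $z_c$ of $W_j$ at that height. Lemma 4.3 provides the following walks, all of which keep the first $j$ coordinates fixed:

- for each state $x$ of $W_j$ at height $c$, a walk $\pi_x$ from $z_c$ to $x$ that stays at height $c$;
- for each two consecutive heights, a walk $\rho_c$ from $z_c$ to $z_{c+1}$ that uses only these two heights.

For each step $x\to x'$ of $W_j$, form a closed walk from $\pi_x$, this step, and the reverse of $\pi_{x'}$. If the height changes, close it with the appropriate $\rho_c$ or its reverse. In total, each $\pi_x$ and each $\rho_c$ is traversed equally often in both directions. So the winding numbers of these closed walks sum to that of $W_j$.

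Choose one with non-zero winding number. It has length at most $3L+1$ and uses at most two heights $c,c+1$. If it uses both, then both are allowed, and we set the height to $c$ in all its states. By (C), the tolerance grows by one and the polygon moves by at most $1$, which preserves the winding number. The result is $W_{j+1}$.

Every $W_j$ has length $O(ML)$, so the running time is polynomial in $L$. ∎

### 4.4 Planar Networks

We now prove part 4. Repeatedly remove players without out-neighbors; they can be completed at the end, as in (B). Choose $k\le f+b$ edges whose deletion makes the remaining network both acyclic and bipartite. Replace each such edge $(u_r,v_r)$ by $(u_r,o_r)$ and $(t_r,v_r)$, with a new *output* $o_r$ and a new input $t_r$. The resulting graph $H$ is planar, acyclic and bipartite. Its only sinks are the outputs.

We put real values $y_e\in[0,2M]$ on the *edges* of $H$. For a player $v$, consider the lattice path from $(2M,\dots,2M)$ to $(0,\dots,0)$ that lowers the values of her out-edges by one unit each, one at a time, in cyclic order. We call it her *staircase*. Any two coordinates of a point on it differ by at most $1$. Let $\gamma_v(\sigma)$ be the top of the staircase for $\sigma\le M$ and the bottom for $\sigma\ge M+1$, and let it traverse the staircase at constant speed in between.

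Given values $t\in[0,2M]^k$ on the input edges, process the players in topological order. Give the out-edges of $v$ the values $\gamma_v(\sigma_v(t))$, where $\sigma_v(t)$ is the sum of the values on her in-edges. This defines continuous functions $y_e(t)$.

At any stage, let $U$ consist of the inputs and the players processed so far. The *frontier* is the set of edges leaving $U$, and the values $y_e(t)$ on these edges form a *frontier vector*.

The next lemma rests on the obstruction that rules out monotone planar crossovers [McC81]. Deducing a polynomial bound from planarity through VC-dimension follows Li and Parter [LP19], who did so for distances.

**Lemma 4.4.** *At any stage, at most $(4M|E(H)|+1)^{2k^2}$ frontier vectors have all their coordinates in $\frac12\mathbb Z$.*

*Proof.* Each connected component of $H-U$ contains an output, so there are at most $k$ of them. Contract each to a vertex in a fixed plane drawing. The frontier edges entering such a vertex $q$ then have a cyclic order.

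Let $\kappa_v=\pm1$ indicate the side of $v$ in $H$, and fix two input vectors $t,t'$. Give an edge $e=(u,v)$ the sign of $\kappa_v(y_e(t)-y_e(t'))$. Give a player $v$ the sign of $\kappa_v(\sigma_v(t)-\sigma_v(t'))$, and give an input the sign of its edge.

An edge with a non-zero sign has the same sign as its tail $u$, because $\gamma_u$ is non-increasing and $\kappa_u=-\kappa_v$. A player with a non-zero sign has an in-edge of that sign. Define the *regions* to be the connected components of the positive vertices of $U$ and those of the negative vertices of $U$. Tracing signs backwards shows that every region contains an input. So there are at most $k$ regions.

We claim that no $2k$ edges around $q$ have strictly alternating signs. Otherwise, label each of them by the region of its tail. Consecutive labels differ. A sequence on $k$ symbols with distinct consecutive terms and no subsequence $A,B,A,B$ with $A\neq B$ has length at most $2k-1$ [DS65]. So four of the edges have labels $A,B,A,B$ in this order. The two $A$-edges and a path in $A$ form a cycle through $q$ that separates the tails of the two $B$-edges. But $B$ is connected and disjoint from this cycle, a contradiction.

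Now encode a half-integral frontier vector by the bits $[y_e\ge c]$, for $c\in\{\frac12,1,\dots,2M\}$. There are $R\le4M|E(H)|$ such bits. Suppose that some $2k^2$ of them are *shattered*, meaning that every pattern occurs on them. They belong to distinct edges, since two thresholds of one edge cannot be shattered. Some $2k$ of these edges enter the same vertex $q$. Two suitably chosen complementary patterns then give $t,t'$ for which these edges have alternating signs, contradicting the claim.

Sauer's lemma [Sau72] states that a family of $R$-bit strings with no shattered set of size $D$ has at most $\sum_{i<D}\binom Ri\le(R+1)^D$ members. Taking $D=2k^2$ finishes the proof. ∎

*Proof of Theorem 4.1, part 4.* **Algorithm.** A *cell* is a product of sets of the form $\{c\}$ or $[c,c+1]$, with $c$ an integer. We treat each of the $(2M)^k$ unit cubes $T\subseteq[0,2M]^k$ separately. At every stage, we compute a list of distinct cells whose union is exactly the set of frontier vectors with $t\in T$. The initial list is $\{T\}$.

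To process a player $v$, write each listed cell as $C_{\rm in}\times C_{\rm rest}$, where the first factor concerns the in-edges of $v$. On $C_{\rm in}$, the sum of the coordinates ranges over an interval $[\alpha,\beta]$ with integer endpoints. The image of the cell is $\gamma_v([\alpha,\beta])\times C_{\rm rest}$. Its first factor is

- the top of the staircase, if $\beta\le M$;
- the bottom of the staircase, if $\alpha\ge M+1$;
- the whole staircase, otherwise.

So the image is a union of at most $2Mn$ cells. Add those that are new to the next list, each with a pointer to the cell it came from.

A cell is determined by its center, and the center of a listed cell is a half-integral frontier vector. Lemma 4.4 therefore bounds the lengths of the lists, which gives the stated running time.

**Correctness.** At the end, the frontier consists of the $k$ output edges. By Brouwer's theorem, some $t$ equals its own vector of output values. So for some cube $T$, a cell in the final list meets $T$. Take any such cube and cell, and follow the pointers back. This gives every edge $e$ of $H$ an interval $J_e$ of length at most $1$, and every player a point or a unit segment of her staircase. Let $x_v$ be any coordinate of a lattice point of that piece.

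For an out-edge $e$ of $v$, every point of $J_e$ is within $2$ of $x_v$. The intervals on the two halves of a cut edge meet, so every point of $J_{(t_r,v_r)}$ is within $3$ of $x_{u_r}$. Hence the sum $\sum_{j\in N(v)}x_j$, taken in the uncut network, is within $3n$ of both numbers $\alpha$ and $\beta$ used when $v$ was processed. If $x_v>0$, then $\alpha\le M$. If $x_v<2M$, then $\beta\ge M+1$. Thus $x$ is $3n$-valid, and Lemma 4.2 applies. ∎

## 5 Open Problems

Three questions remain open.

- Can parts 3 and 4 of Theorem 4.1 be made fixed-parameter tractable, so that the exponent does not depend on $f$ and $b$?
- These two algorithms are polynomial in $1/\varepsilon$. Does the classification survive when $\varepsilon$ is exponentially small?
- A SPLIT gate can be simulated by taking the OR and the AND of the two outputs of a PURIFY gate, but this introduces a crossing. Is planar Pure-Circuit PPAD-hard with the original, unordered PURIFY gate?
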